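\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cz}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ii}{\mathfrak i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[RIP for group translates of one Gaussian vector]{Restricted isometry property for group translates of one Gaussian vector: the exact logarithmic cost}
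\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian matrix has the restricted isometry property (RIP) on a subset of the sphere once its number of rows exceeds a multiple of the squared Gaussian width. We ask how many more rows are needed when they are random translates of a single Gaussian vector under an irreducible representation of dimension $N$. For $m\le N/\ln N$ rows, we show that the additional factor is at most of order $\ln\min\{m,N/m\}+\ln\ln N$, for every representation and every set. At fixed distortion this order is attained throughout the range. For the tensor model of Junge and Lee, the number of measurements drops from $sn^2d^2$ to $snd$ up to logarithmic factors, with no further randomization. The main tool is a bound on the operator norm of all linear combinations of the sampled group elements. It also shows that a random graph on $m$ vertices has commutation index of order $\ln m$.
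\end{abstract}

\maketitle

\section{Introduction}

In the group structured measurements of Junge and Lee \cite{JL1,JL2}, one fixed vector, the instrument, is moved by random elements of a group. Even for a Gaussian instrument, their bound on the number of measurements for the RIP can exceed that of a Gaussian matrix by a polynomial factor. In \cite[Section~4]{JL2} they reduce this gap by adding a second Gaussian stage or a random sign pattern. We ask what the group structure itself costs. \emph{If nothing is added, by what factor can the translates of one Gaussian vector fall behind independent Gaussian vectors?} We determine the order of this factor.

\subsection{Gordon's lemma for one Gaussian instrument}

Let $G$ be a compact group and $\si$ a unitary, possibly projective, representation on $\cz^N$, where $N\ge16$. We assume throughout that $\si$ is \emph{isotropic}, that is, a Haar-distributed $g$ satisfies
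\begin{equation}\label{iso}
\E\,\si(g)B\si(g)^*=\frac{\tr B}{N}\,\Id\qquad\text{for all } B\in\cz^{N\times N}.
\end{equation}
By Schur's lemma this means that $\si$ is irreducible. Let $g_1,\dots,g_m$ be independent copies of $g$, and let $\xi$ be an independent standard Gaussian vector in $\R^N$. The measurement operator is
\[
Ax=\frac1{\sqrt m}\big(\langle\xi,\si(g_j)x\rangle\big)_{1\le j\le m}.
\]
Let $\T$ be a set of unit vectors with Gaussian width $\ell(\T)$. If each row had its own Gaussian vector, Gordon's lemma \cite{Gor} would give distortion $\delta$ on $\T$ for $m$ of order $\delta^{-2}(1+\ell(\T)^2)$. The cost of reusing $\xi$ is
\[
\Lambda=\Lambda(m,N)=
\begin{cases}
\ln\min\{m,N/m\}+\ln\ln N, & 1\le m\le N/\ln N,\\
(\ln\ln N)^2, & N/\ln N<m\le N.
\end{cases}
\]

\begin{theorem}\label{main}
There is a numerical constant $C$ with the following property. Let $\si$ be isotropic, $\T$ any set of unit vectors in $\cz^N$, $m\le N$, $\delta>0$ and $0<\zeta<1$. Then
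\[
\P\Big(\sup_{x\in\T}\big|\|Ax\|_2^2-1\big|>\max(\delta,\delta^2)\Big)\le\zeta
\]
provided
\[
m\ge C\delta^{-2}\big(\ell(\T)^2+\ln(e/\zeta)\big)\big(\Lambda+\ln(e/\zeta)\big).
\]
\end{theorem}

No relation between $\T$ and $G$ is assumed. By comparison, the result for arbitrary sets in \cite[Section~4.2]{JL2}, which builds on \cite{ORS}, needs additional random signs and a group of isometries of $\ell_1^N$. It costs a factor $\ln N\ln^3m\,\|\xi\|_\infty^2$. For the model of tensors of order $d$, side length $n$ and sparsity level $s$, Theorem~\ref{main} gives $snd$ measurements up to logarithmic factors. The bounds in \cite[Table~1]{JL2} are $sn^2d^2$ without random signs and $snd^3$ with them.

Gilles and F\"uhr \cite{GF} also study random orbits of one random vector. They allow certain reducible representations but treat only $s$-sparse vectors. For an instrument with random phases, at fixed distortion and confidence, they use at least order $s\ln|G|\ln^2s\ln N$ measurements. For irreducible representations and a Gaussian instrument, Theorem~\ref{main} requires only $m\ge Cs\ln(eN/s)\ln m$.

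\subsection{Optimality of the logarithmic factor}

The form of $\Lambda$ is unusual. It grows with $m$ up to $m=\sqrt N$ and then decreases. It also depends on the ambient dimension, however small $m$ is. Both features are necessary.

\begin{theorem}\label{lower}
There are numerical constants $c,N_0>0$ with the following property. Let $N\ge N_0$ be a power of two, $1\le m\le N/\ln N$ and $0<w\le\sqrt m$. Then there exist an isotropic representation of a finite group by real orthogonal $N\times N$ matrices and a set $\T$ of unit vectors in $\R^N$ such that $\ell(\T)\le w$ and
\[
\P\Big(\sup_{x\in\T}\|Ax\|_2^2\ge\frac{c\min\{m,\Lambda\}\,w^2}{m}\Big)\ge\frac12 .
\]
\end{theorem}

For $m\ge\Lambda$ and large $N$ we may take $w^2=3m/(c\Lambda)$. Then the RIP fails although $m\ge(c/3)\Lambda\,\ell(\T)^2$. So, for fixed $\delta$ and $\zeta$, the worst case cost of the group structure has order exactly $\Lambda$. We do not claim optimality of the joint dependence on $\Lambda$ and $\delta\to0$, nor in the range $m>N/\ln N$.

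\subsection{Linear combinations of random group elements}

The proof of Theorem~\ref{main} rests on an operator estimate, whose simplest form is the following.

\begin{theorem}\label{opnorm}
Let $\si$ be isotropic and $m\le\sqrt N$. With probability at least $1-\zeta$,
\[
\Big\|\sum_{j=1}^ma_j\si(g_j)\Big\|\le C\big(\ln m+\ln\ln N+\ln(1/\zeta)\big)^{1/2}\|a\|_2\qquad\text{for all }a\in\R^m .
\]
\end{theorem}

Here $a$ may depend on the sample. For one fixed $a$, the noncommutative Khintchine inequality gives the factor $\sqrt{\ln N}$. The inequalities of Brailovskaya and van Handel \cite{BvH} remove it when the fixed vector $a$ is sufficiently spread out. The closest uniform estimate is Aubrun's theorem on randomizing channels \cite{Aub}, which gives the factor $\ln^3N$ for $m\le N$. Inserted into the chaos inequality of Krahmer, Mendelson and Rauhut \cite{KMR}, it yields Theorem~\ref{main} with $\ln^6N$ in place of $\Lambda$, with constant probability.

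That route cannot reach $\Lambda$ for $m$ near $N$, because the factor $\sqrt{\ln m}$ in the operator norm persists there (Remark~\ref{bothterms}). We show in addition that the large singular values are confined to a small set of directions, with which $\xi$ has little correlation. Theorem~\ref{opnorm} also determines the order of the commutation index of a random graph (Corollary~\ref{graph}).

\subsection{Organization}

Section~\ref{sec:select} reduces estimates for all linear combinations to estimates for sums built one typical term at a time. Section~\ref{sec:norm} bounds the norm of such sums. Section~\ref{sec:rip} proves Theorem~\ref{main} and applies it to tensors. Section~\ref{sec:lower} proves Theorem~\ref{lower} and treats random graphs.

\subsection{Notation}

The letters $c,C,C_1$ denote positive numerical constants whose values may change. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_p}$ for Schatten norms, $s_n(\cdot)$ for the $n$th largest singular value, and $Y_+$ for the positive part of a self-adjoint matrix. The unit ball of $\R^n$ is $B_2^n$. A subspace $F$ has unit ball $B_F$ and orthogonal projection $P_F$. The non-increasing rearrangement of $(|b_j|)$ is $(b_j^\downarrow)$. The Gaussian width of $\T\subset\R^n$ is $\ell(\T)=\E\sup_{x\in\T}\langle\xi',x\rangle$ with $\xi'$ standard Gaussian, and for this purpose $\cz^N=\R^{2N}$. For $a\in\R^m$ we put
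\[
U_j=\si(g_j),\qquad M_a=\sum_ja_jU_j,\qquad X_j=\begin{pmatrix}0&U_j\\U_j^*&0\end{pmatrix}.
\]
The $X_j$ are self-adjoint unitaries, and the eigenvalues of $\sum_ja_jX_j$ are $\pm s_n(M_a)$, $1\le n\le N$. We always assume $m\le N$. Note that $\ln\ln N\ge1$ and $\|M_a\|\le\sqrt m\,\|a\|_2$.

\section{Selecting typical terms from the sample}\label{sec:select}

Isotropy controls only second moments, which are too weak for a union bound over all $a$. Instead we extract a subsum, one term at a time, so that each new term is typical with respect to the sum before it. The union bound then runs over short descriptions of partial sums, in the spirit of the method of Kleitman and Winston \cite{KW}.

\subsection{The selection lemma}

\begin{defi}
A \emph{test} is a function on self-adjoint $2N\times2N$ matrices of the form $f(X)=|\tr(BX)|$ with $B=B^*$ and $\|B\|_{S_2}\le1$, or of the form $f(X)=\|PXP\|_{S_2}/\tr P$ with $P$ an orthogonal projection. We use the convention $0/0=0$.
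\end{defi}

\begin{lemma}\label{test}
Every test satisfies $\E f(X_1)^2\le2/N$.
\end{lemma}

\begin{proof}
Applying \eqref{iso} to matrix units shows that the entries of $\sqrt N U_1$ are orthonormal in $L_2$. Let $B_{21}$ be the lower left block of $B$. Then $\tr(BX_1)=2\re\tr(B_{21}U_1)$, whose second moment is at most $4\|B_{21}\|_{S_2}^2/N\le2/N$. For the second form, expand $PX_1P$ in an orthonormal basis of the self-adjoint operators on the range of $P$. This basis has $(\tr P)^2$ elements.
\end{proof}

\begin{lemma}\label{select}
Let $1\le k\le m$ and $R\ge1$ be integers, and let $\gamma\ge e$. Put
\[
\la=\ln\frac mk+\ln\ln N,\quad D=\Big\lceil\frac{5\la}{\ln\gamma}\Big\rceil,\quad
\eps_i^2=\frac{2eR\gamma m}{N(k+Di)},\quad \Delta^2=\frac{7Rm\gamma\ln\gamma}{N}.
\]
Suppose that $R$ tests are assigned measurably to each pair $(S,v)$, where $S$ is self-adjoint and $v\ge0$. Then the following holds with probability at least $1-2e^{-k/2}$. For every $b\in[-1,1]^m$ with
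\begin{equation}\label{tau}
\tau:=\Big(\frac1{D+1}\sum_{j\ge k}(b_j^\downarrow)^2\Big)^{1/2}>0
\end{equation}
there are distinct indices $j_0,\dots,j_{I-1}$ and real numbers $\al_0,\dots,\al_{I-1}$ such that
\begin{enumerate}
\item[i)] $\sum_{i<I}\al_i^2\le1$, $\ \max_i|\al_i|\le1/\tau$, and $\sum_{i<I}|\al_i|\eps_i\le\Delta$;
\item[ii)] $\sum_{i<I}\al_ib_{j_i}\ge\tau/4$;
\item[iii)] for $i<I$, each test $f$ assigned to $(S_i,v_i)$ satisfies $f(X_{j_i})\le\eps_i$, where
\[
S_i=\sum_{l<i}\al_lX_{j_l},\qquad v_i=\sum_{l<i}\al_l^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ consist of the numbers $\pm2^{-s}$, $s=0,1,\dots$, of modulus greater than $1/(4\sqrt m)$. Then $|\mathcal V|\le6+\log_2N\le4\ln N$. Let $\mathcal A_i$ be the set of $a\in\R^m$ with exactly $i$ nonzero entries, all in $\mathcal V$. Since $\gamma^D\ge e^{5\la}\ge8e(m/k)\ln N$ and $(k/i)^i\le e^{k/e}$,
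\[
|\mathcal A_i|\le\Big(\frac{em|\mathcal V|}{i}\Big)^i\le e^{k/e}\,2^{-i}\gamma^{Di}.
\]
The final bound also holds for $i=0$.

Put $n_i=k+Di$. Call an index $j$ outside the support of $a\in\mathcal A_i$ \emph{bad for $a$} if some test assigned to $(\sum_la_lX_l,\|a\|_2^2)$ exceeds $\eps_i$ at $X_j$. Condition on the $g_l$ with $a_l\ne0$. By Lemma~\ref{test} the other indices are bad independently, each with probability at most $2R/(N\eps_i^2)=n_i/(e\gamma m)$. So the probability of at least $n_i$ bad indices is at most
\[
\binom m{n_i}\Big(\frac{n_i}{e\gamma m}\Big)^{n_i}\le\gamma^{-n_i}.
\]
Summing over $a$ and $i$ gives at most $2e^{k/e}\gamma^{-k}\le2e^{-k/2}$. We work on the complementary event, where for every $i$ each $a\in\mathcal A_i$ has fewer than $n_i$ bad indices.

Given $b$, let $u_i=b^\downarrow_{n_i+i}$ for those $i\ge0$ with $n_i+i\le m$. The indices $n_i+i$ start at $k$ and have spacing $D+1$, so $\|u\|_2\ge\tau$. Let $I$ be the number of $i$ with $u_i\ge\|u\|_2/(2\sqrt m)$. Then $\sum_{i<I}u_i^2\ge\frac34\|u\|_2^2$.

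Suppose that $i<I$ terms have been chosen. They define a vector in $\mathcal A_i$. Among the positions of the $n_i+i$ largest $|b_j|$, at most $i$ have been used and at most $n_i-1$ are bad for this vector. Let $j_i$ be one of the others. Then iii) holds and $|b_{j_i}|\ge u_i$. Let $|\al_i|$ be the largest integer power of two not exceeding $u_i/\|u\|_2$, and give $\al_i$ the sign of $b_{j_i}$. Then $\al_i\in\mathcal V$, and the construction continues.

We obtain $\sum_i\al_ib_{j_i}\ge\frac38\|u\|_2$, which gives ii). The first two claims of i) follow from $|\al_i|\le u_i/\|u\|_2$. The third follows from the Cauchy--Schwarz inequality and
\[
\sum_{i<I}\frac1{n_i}\le\frac1k+\frac{\ln(m/k)}D\le\frac65\ln\gamma. \qedhere
\]
\end{proof}

\subsection{Intermediate singular values}

The first application bounds all but the largest singular values of $M_a$, simultaneously for all $a$.

\begin{prop}\label{sing}
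Let $N^{1/4}\le n\le N$ and $k\ge1$ be integers. With probability at least $1-2e^{-k/2}$,
\[
\sup_{a\in B_2^m}s_n(M_a)^2\le C\ln(2N/n)+k .
\]
\end{prop}

We use the entropy potential of online matrix learning, with the cap on eigenvalues used by Warmuth and Kuzmin \cite{WK}; see also \cite{ACHKN}. Let $\mathcal D_n$ be the set of $2N\times2N$ matrices with $0\le\rho\le\Id/n$ and $\tr\rho=1$. For $\theta>0$ put
\[
H(\rho)=\tr\big(\rho\ln(2N\rho)\big),\qquad
\Psi(S)=\max_{\rho\in\mathcal D_n}\big(\tr(\rho S)-\theta^{-1}H(\rho)\big),
\]
and let $\rho(S)$ be the unique maximizer. On $\mathcal D_n$ we have $0\le H\le\ln(2N/n)$ and $\|\rho\|_{S_2}^2\le1/n$. Also $\Psi(0)=0$.

\begin{lemma}\label{entropy}
Suppose that in Lemma~\ref{select} one of the tests assigned to $(S,v)$ is $\sqrt n\,|\tr(\rho(S)X)|$. Then $\Psi(S_i)\le\theta/2+\Delta/\sqrt n$ for all $i\le I$.
\end{lemma}

\begin{proof}
Let $\rho_0=\rho(S)$, $\rho_1\in\mathcal D_n$ and $\rho_t=(1-t)\rho_0+t\rho_1$. Write $H(\cdot\|\cdot)$ for relative entropy. By the quantum Pinsker inequality,
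\begin{align*}
(1-t)H(\rho_0)+tH(\rho_1)-H(\rho_t)&=(1-t)H(\rho_0\|\rho_t)+tH(\rho_1\|\rho_t)\\
&\ge\tfrac12t(1-t)\|\rho_1-\rho_0\|_{S_1}^2 .
\end{align*}
Using the maximality of $\rho_0$ and letting $t\to0$, we get
\[
\tr(\rho_1S)-\theta^{-1}H(\rho_1)\le\Psi(S)-\frac1{2\theta}\|\rho_1-\rho_0\|_{S_1}^2 .
\]
For self-adjoint $Y$, add $\tr(\rho_1Y)\le\tr(\rho_0Y)+\|\rho_1-\rho_0\|_{S_1}\|Y\|$ and maximize over $\rho_1$. This gives
\[
\Psi(S+Y)\le\Psi(S)+\tr(\rho(S)Y)+\tfrac\theta2\|Y\|^2 .
\]
Hence $\Psi(S_{i+1})\le\Psi(S_i)+|\al_i|\eps_i/\sqrt n+\theta\al_i^2/2$, and we sum using i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sing}]
We may assume $k\le m$. Apply Lemma~\ref{select} with the single test of Lemma~\ref{entropy}, $\theta^2=\ln(2N/n)$ and $\gamma=eN^{1/8}$. Then $D\le80$ and $\Delta^2/n\le C$. For any $\rho\in\mathcal D_n$ let $b_j=\tr(\rho X_j)$. If $\tau>0$, then
\[
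\tau/4\le\tr(\rho S_I)\le\Psi(S_I)+\theta\le C\theta .
\]
Thus $\|b\|_2^2\le k+81\tau^2\le k+C\theta^2$ for every $\rho\in\mathcal D_n$. Given $a\in B_2^m$, let $n\rho$ be the projection onto $n$ leading eigenvectors of $\sum_ja_jX_j$. Then $s_n(M_a)\le\langle a,b\rangle\le\|b\|_2$.
\end{proof}

\section{Operator norm of all linear combinations}\label{sec:norm}

We now prove the full version of Theorem~\ref{opnorm}. It improves when the largest matrix coefficients are discarded, and Section~\ref{sec:rip} will need this improvement.

\begin{theorem}\label{tail}
Let $1\le k\le m\le N$ and $\la=\ln(m/k)+\ln\ln N$. With probability at least $1-2e^{-k/2}$, for all unit vectors $x,y\in\cz^N$ the numbers $b_j=\re\langle y,U_jx\rangle$ satisfy
\[
\sum_{j\ge k}(b_j^\downarrow)^2\le C\la\Big(1+\frac{\la}{\ln(eN/m)}\Big).
\]
\end{theorem}

The proof is a matrix version of the layered induction of Azar, Broder, Karlin and Upfal \cite{ABKU}. Lemma~\ref{entropy} shows that few eigenvalues of $S_i$ exceed a first threshold. The proportion of eigenvalues above the threshold is then roughly squared each time the threshold is raised, so that $O(\ln\ln N)$ layers exhaust the spectrum. The squaring comes from the next lemma: after a small shift, only the compression of a new term to the top of the spectrum matters.

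\begin{lemma}\label{step}
Let $X,Y$ be self-adjoint, $\|X\|\le1$, $h>0$ and $-h\le\al\le h$. Let $P$ be the spectral projection of $Y$ for $(-2h,\infty)$. Then
\[
\big\|\big(Y+\al X-\tfrac{\al^2}h\Id\big)_+\big\|_{S_2}^2\le\|Y_+\|_{S_2}^2+2\al\tr(Y_+X)+\al^2\|PXP\|_{S_2}^2 .
\]
\end{lemma}

\begin{proof}
Let $P'=\Id-P$. For every vector $u$,
\[
\al\langle u,(X-PXP)u\rangle\le2|\al|\|Pu\|_2\|P'u\|_2+|\al|\|P'u\|_2^2\le\tfrac{\al^2}h\|u\|_2^2+2h\|P'u\|_2^2 .
\]
Since $Y+2hP'\le Y_+$, it follows that $Y+\al X-\frac{\al^2}h\Id\le Y_++\al PXP$. By monotonicity of eigenvalues, the left side of the claim is at most $\|Y_++\al PXP\|_{S_2}^2$. Expand this square and use $PY_+P=Y_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
\textbf{Step 1: Parameters and tests.} Put
\[
\gamma=\min\{e^\la,e\sqrt{N/m}\},\quad\theta=\sqrt\la,\quad h=1/\sqrt\la,\quad r=\lceil\log_2\ln N\rceil,\quad R=2r+1 .
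\]
Then $r\le3\la$, $R\le7\la$ and $\gamma\ln\gamma\le eN/m$. With $D,\Delta,\eps_0$ as in Lemma~\ref{select} and $\eta=\eps_0/h^2$, this gives
\begin{equation}\label{param}
D+1\le7+\frac{10\la}{\ln(eN/m)},\qquad\Delta\le12\sqrt\la,\qquad1\le N\eta^2\le14e\la^3e^{2\la}\le e^{9\la}.
\end{equation}
For a pair $(S,v)$ and $0\le l\le r$ define
\[
Y_l=S-\big(26\sqrt\la+3hl+v/h\big)\Id,\qquad\varphi_l=\|(Y_l)_+\|_{S_2}.
\]
For $l\ge1$ let $P_l$ be the spectral projection of $Y_l$ for $(-2h,\infty)$. It is also the spectral projection of $Y_{l-1}$ for $(h,\infty)$, and so
\begin{equation}\label{rank}
\tr P_l\le\varphi_{l-1}^2/h^2 .
\end{equation}
Assign to $(S,v)$ the test of Lemma~\ref{entropy} with $n=1$, together with the $2r$ tests
\[
|\tr((Y_l)_+X)|/\varphi_l,\qquad\|P_lXP_l\|_{S_2}/\tr P_l\qquad(1\le l\le r).
\]

We work on the event of Lemma~\ref{select}. Fix $x,y$ and define $\tau$ by \eqref{tau}. By \eqref{param} it suffices to show $\tau\le C\sqrt\la$. So we may assume $\tau\ge\sqrt\la$, and then the selected coefficients satisfy $|\al_i|\le h$. Let $\varphi_l(i)$ be the value of $\varphi_l$ at $(S_i,v_i)$, and let $\Phi_l=\max_{i\le I}\varphi_l(i)$.

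\smallskip\noindent\textbf{Step 2: The first layer.} For $n=1$ the Gibbs variational principle gives $\tr e^{\theta S}=2Ne^{\theta\Psi(S)}$. By Lemma~\ref{entropy}, $\tr e^{\theta S_i}\le2Ne^{12.5\la}$. Since $t_+^2\le e^{\theta t}$ for real $t$, we get $\Phi_0^2\le2Ne^{-13.5\la}$. Hence
\begin{equation}\label{base}
(2\eta\Phi_0)^2\le8e^{-4.5\la}\le e^{-2}.
\end{equation}

\noindent\textbf{Step 3: The higher layers.} Let $l\ge1$. Passing from $i$ to $i+1$ adds $\al_iX_{j_i}-(\al_i^2/h)\Id$ to $Y_l$. Lemma~\ref{step}, the tests, \eqref{rank} and $\eps_i\le\eps_0$ give
\[
\varphi_l(i+1)^2\le\varphi_l(i)^2+2|\al_i|\eps_i\Phi_l+\al_i^2\eta^2\Phi_{l-1}^4 .
\]
As $\varphi_l(0)=0$, summation yields $\Phi_l^2\le2\Delta\Phi_l+\eta^2\Phi_{l-1}^4$. Therefore
\[
\Phi_l\le2\Delta+\eta\Phi_{l-1}^2 .
\]
If $\Phi_l>4\Delta$ for all $1\le l\le r$, then $2\eta\Phi_l\le(2\eta\Phi_{l-1})^2$ for these $l$. By \eqref{base} this implies $2\eta\Phi_r\le e^{-2^r}\le1/N$, and so $\Phi_r\le1$. In either case some $l\le r$ satisfies $\Phi_l\le48\sqrt\la$. The largest eigenvalue of $S_I$ is therefore at most
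\[
26\sqrt\la+3hr+1/h+48\sqrt\la\le84\sqrt\la .
\]
The unit vector $u=(y,x)/\sqrt2$ satisfies $\langle u,X_ju\rangle=b_j$. By ii) of Lemma~\ref{select}, we conclude that $\tau/4\le\langle u,S_Iu\rangle\le84\sqrt\la$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opnorm}]
We have $\sup_{a\in B_2^m}\|M_a\|=\sup_{x,y}\|b\|_2$ and $|b_j|\le1$. Hence for all $m\le N$ and all integers $k\ge1$, with probability at least $1-2e^{-k/2}$,
\begin{equation}\label{general}
\sup_{a\in B_2^m}\|M_a\|^2\le k+C\la_1\Big(1+\frac{\la_1}{\ln(eN/m)}\Big),\qquad\la_1=\ln m+\ln\ln N .
\end{equation}
This follows from Theorem~\ref{tail} if $k\le m$ and is trivial otherwise. If $m\le\sqrt N$, then $\la_1\le3\ln(eN/m)$. Take $k=\lceil2\ln(2/\zeta)\rceil$.
\end{proof}

\section{RIP on arbitrary sets}\label{sec:rip}

Once the group elements are fixed, $\|Ax\|_2^2$ is a quadratic form in $\xi$. Its fluctuations are governed by the set
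\[
\M=\{\re(M_ax)\mid a\in B_2^m,\ x\in\cz^N,\ \|x\|_2\le1\}\subset\R^N .
\]
This set may contain vectors much longer than $\sqrt\Lambda$. We first show that it lies within distance of order $\sqrt\Lambda$ from a small set. In this section $z=\ln(e/\zeta)$.

\subsection{A small set of exceptional directions}

\begin{prop}\label{cover}
Let $L=C(\Lambda+z)$ with $C$ large enough. With probability at least $1-\zeta/2$, one of the following holds.
\begin{enumerate}
\item[a)] $\M\subset\sqrt LB_2^N$.
\item[b)] There are $\beta\ge1$ and $q\ge z+1$ with $\beta^3q\le m$, and a set $W\subset\sqrt\beta B_2^N$ with $|W|\le e^q$, such that $\M\subset\sqrt\beta B_2^N$ and $\M\subset\sqrt LB_2^N+W$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k_0=\lceil2\ln(12/\zeta)\rceil\le6z$. We use three events, each of which fails with probability at most $2e^{-k_0/2}\le\zeta/6$.

The first is \eqref{general} with $k=k_0$. It gives a) if $m\le\sqrt N$. Its right side is always at most $C(z+\ln^2N)$, so it also gives a) if $z\ge\ln^2N$ or if $N$ is below any fixed constant. We may thus assume that $m>\sqrt N$, that $z<\ln^2N$ and that $N$ is large. Then
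\[
\sup_{a\in B_2^m}\|M_a\|^2\le\beta:=C_1\ln^2N .
\]
Put $n=\lceil m/\ln^8N\rceil$ and $k=\lceil n/\beta\rceil$. For large $N$ we have $n\ge N^{1/4}$, $k_0\le k\le m$ and $\ln(m/k)\le11\ln\ln N$.

The second event is that of Theorem~\ref{tail} for this $k$. On it, for all $x,y$,
\[
\sum_{j\ge k}(b_j^\downarrow)^2\le C\ln\ln N\Big(1+\frac{\ln\ln N}{\ln(eN/m)}\Big)\le C\Lambda .
\]
If $\|a\|_\infty\le n^{-1/2}$, the $k-1$ largest entries of $b$ contribute at most $\sqrt{(k-1)/n}\,\|b\|_2\le1$ to $\langle a,b\rangle$, because $\|b\|_2^2\le\beta$. Therefore
\begin{equation}\label{flat}
\|M_a\|\le C\sqrt\Lambda\qquad\text{whenever }\|a\|_2\le1\text{ and }\|a\|_\infty\le n^{-1/2}.
\end{equation}
The third event is that of Proposition~\ref{sing} with $n$ and $k_0$. Since $m>\sqrt N$, we have $\ln(2N/n)\le C\Lambda$, and so
\begin{equation}\label{lowrank}
s_n(M_a)\le C\sqrt{\Lambda+z}\qquad\text{for all }a\in B_2^m .
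\end{equation}

Choose a $\beta^{-1/2}$-net in the unit ball of each $n$-dimensional coordinate subspace of $\R^m$. The union $\mathcal N$ of these nets can be taken to have at most $m^n(3\sqrt\beta)^n$ points. Given $a\in B_2^m$, approximate its restriction to the $n$ entries of largest modulus by some $a'\in\mathcal N$, and apply \eqref{flat} to the remaining entries. This gives $\|M_a-M_{a'}\|\le1+C\sqrt\Lambda$.

For each $a'\in\mathcal N$ let $F\subset\cz^N$ be the span of $n$ leading left singular vectors of $M_{a'}$. Choose a $1$-net in $\sqrt\beta B_F$ with at most $(3\sqrt\beta)^{2n}$ points. By \eqref{lowrank}, each $M_{a'}x$ with $\|x\|_2\le1$ is within $1+C\sqrt{\Lambda+z}$ of this net. Let $W$ consist of the real parts of all these net points. Then $\M\subset\sqrt LB_2^N+W$ and $|W|\le(27\beta^{3/2}m)^n\le N^{2n}$. For $q=2n\ln N$ and large $N$ we have $q\ge z+1$ and $\beta^3q\le Cm/\ln N\le m$.
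\end{proof}

\subsection{Concentration and chaining}

Fix $g_1,\dots,g_m$ satisfying a) or b). In the next lemma probability refers to $\xi$ alone, and the event $\mathcal E$ is the same for all $x$.

\begin{lemma}\label{conc}
There is an event $\mathcal E$ with $\P(\mathcal E)\ge1-\zeta/6$ such that, for every unit vector $x\in\cz^N$ and every $p>0$,
\[
\P\Big(\mathcal E\cap\Big\{\big|\|Ax\|_2^2-1\big|>C_1\Big(\sqrt{\frac{pL}m}+\frac{pL}m\Big)\Big\}\Big)\le8e^{-p}.
\]
\end{lemma}

\begin{proof}
In case a) let $\mathcal E$ be the whole space. In case b) let
\[
\mathcal E=\Big\{\max_{y\in W}\langle\xi,y\rangle\le2\sqrt{\beta q}\Big\}.
\]
Its complement has probability at most $e^qe^{-2q}\le\zeta/6$. We use the following inequality for positive semidefinite $\Sigma$ \cite[Lemma~1]{LM}:
\begin{equation}\label{HW}
\P\big(|\langle\xi,\Sigma\xi\rangle-\tr\Sigma|>2\sqrt p\,\|\Sigma\|_{S_2}+2p\|\Sigma\|\big)\le2e^{-p}.
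\end{equation}

Let $V$ be the matrix with columns $\re(U_jx)$ and put $\Sigma_x=VV^\top$. With $\ii=\sqrt{-1}$,
\[
m\|Ax\|_2^2=\langle\xi,(\Sigma_x+\Sigma_{\ii x})\xi\rangle,\qquad\tr\Sigma_x+\tr\Sigma_{\ii x}=m .
\]
It therefore suffices to show that $|\langle\xi,\Sigma_x\xi\rangle-\tr\Sigma_x|\le C(\sqrt{pLm}+pL)$ on $\mathcal E$, outside probability $4e^{-p}$. Note that $\Sigma_x^{1/2}(B_2^N)=V(B_2^m)\subset\M$.

Write $\Sigma_x=\Sigma'+\Sigma''$, where $\Sigma''$ is the spectral part with eigenvalues greater than $4L$. Since $\|\Sigma'\|\le4L$ and $\|\Sigma'\|_{S_2}^2\le4Lm$, inequality \eqref{HW} handles $\Sigma'$. In case a) we have $\Sigma''=0$ and are done.

In case b) let $F$ be the range of $\Sigma''$ and $d=\dim F$. Then
\[
2\sqrt LB_F\subset\Sigma_x^{1/2}(B_F)\subset\M\cap F\subset\sqrt LB_F+P_FW .
\]
Taking Gaussian widths gives $\sqrt L\,\ell(B_F)\le\ell(P_FW)\le\sqrt{2\beta q}$. Since $\ell(B_F)\ge\sqrt{d/2}$ and $\|\Sigma''\|\le\beta$, we obtain
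\begin{equation}\label{dim}
Ld\le4\beta q,\qquad\tr\Sigma''\le\beta d\le4m/\beta,\qquad\|\Sigma''\|_{S_2}^2\le\beta^2d\le4m .
\end{equation}

\noindent\textbf{Case 1:} $p\le m/\beta^2$. Then $p\beta\le\sqrt{pm}$, and \eqref{HW} bounds the deviation for $\Sigma''$ by $6\sqrt{pm}$.

\noindent\textbf{Case 2:} $p>m/\beta^2$. Then $\beta q\le m/\beta\le\sqrt{pm}$, and in particular $\tr\Sigma''\le4\sqrt{pm}$. Choose a $\frac12$-net $\mathcal N_F$ in $B_F$ with at most $5^d\le e^{2d}$ points. Then
\[
\langle\xi,\Sigma''\xi\rangle^{1/2}\le2\max_{u\in\mathcal N_F}\langle\xi,\Sigma_x^{1/2}u\rangle .
\]
Write each $\Sigma_x^{1/2}u$ as a vector of norm at most $\sqrt L$ plus an element of $W$, and take a union bound over the first summands. On $\mathcal E$, outside probability $e^{-p}$, the maximum is at most $\sqrt{2L(p+2d)}+2\sqrt{\beta q}$. By \eqref{dim},
\[
\langle\xi,\Sigma''\xi\rangle\le C(pL+\beta q)\le C(pL+\sqrt{pm}). \qedhere
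\]
\end{proof}

The passage from single vectors to $\T$ follows Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}. It uses Talagrand's majorizing measure theorem in the form of \cite[Theorem~4.1]{LMPV}. That theorem states that if a process on a bounded set $\T$ in Euclidean space satisfies $\|Z_x-Z_y\|_{\psi_2}\le K\|x-y\|_2$, then
\begin{equation}\label{MM}
\sup_{x,y\in\T}|Z_x-Z_y|\le CK\big(\ell(\T)+t\operatorname{diam}\T\big)
\end{equation}
with probability at least $1-e^{-t^2}$.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix group elements satisfying a) or b), and put $Z_x=1_{\mathcal E}(\|Ax\|_2-1)$. Let $p>0$ and $\kappa=\sqrt{pL/m}$, and let $C_1\ge1$ be the constant of Lemma~\ref{conc}. Since $|t^2-1|\ge\max(|t-1|,|t-1|^2)$ for $t\ge0$, the estimate of that lemma implies
\begin{equation}\label{point}
\big|\|Ax\|_2-1\big|\le2C_1\kappa .
\end{equation}

Let $x,y$ be unit vectors. If $x=\pm y$, then $Z_x=Z_y$. Otherwise let $u,v$ be the normalizations of $x-y$ and $x+y$. As $\re\langle u,v\rangle=0$, the vectors $u_\pm=(u\pm v)/\sqrt2$ have norm one. On $\mathcal E$, outside probability $32e^{-p}$, the estimate of Lemma~\ref{conc} holds for $x,u,u_+,u_-$. If $\kappa\ge1/(4C_1)$, then
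\[
|Z_x-Z_y|\le\|Au\|_2\|x-y\|_2\le6C_1\kappa\|x-y\|_2 .
\]
If $\kappa<1/(4C_1)$, then $\|Ax\|_2\ge1/2$, and hence
\begin{align*}
|Z_x-Z_y|&\le2\big|\|Ax\|_2^2-\|Ay\|_2^2\big|\le4|\re\langle Au,Av\rangle|\,\|x-y\|_2\\
&=2\big|\|Au_+\|_2^2-\|Au_-\|_2^2\big|\,\|x-y\|_2\le8C_1\kappa\|x-y\|_2 .
\end{align*}
Since $p$ is arbitrary, $\|Z_x-Z_y\|_{\psi_2}\le C\sqrt{L/m}\,\|x-y\|_2$. Apply \eqref{MM}, and apply \eqref{point} at one point of $\T$. With probability at least $1-\zeta/3$,
\[
\sup_{x\in\T}|Z_x|\le C\sqrt{L/m}\,\big(\ell(\T)+\sqrt z\big)\le\delta/3,
\]
where the last step is the hypothesis on $m$. On $\mathcal E$ this gives $|\|Ax\|_2^2-1|\le\max(\delta,\delta^2)$ for all $x\in\T$. The total failure probability is at most $\zeta/2+\zeta/6+\zeta/3=\zeta$.
\end{proof}

\begin{rem}
The group law was never used. Theorems~\ref{main} and~\ref{opnorm} hold for independent samples from any distribution on unitaries that satisfies \eqref{iso}.
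\end{rem}

\subsection{Low-rank tensors}

Let $N=n^d$ with $n,d\ge2$. Let $K$ be the convex hull of the tensors $x_1\otimes\dots\otimes x_d$ with unit vectors $x_i\in\cz^n$. For $s\ge1$ the sparsity model $K_s$ of \cite{JL1} consists of the unit vectors in $\sqrt sK$.

\begin{cor}\label{tensor}
Let $\si$ be any isotropic representation on $(\cz^n)^{\otimes d}$, let $0<\delta<1$ and $2\le m\le N/\ln N$. Then $\sup_{x\in K_s}|\|Ax\|_2^2-1|\le\delta$ with probability at least $1-1/m$, provided
\[
m\ge C\delta^{-2}snd\,(1+\ln d)\ln m .
\]
\end{cor}

\begin{proof}
Restricting each factor to a $1/(2d)$-net of the sphere reduces the norm of a $d$-linear form by at most one half. There are at most $(1+4d)^{2nd}$ products of net points, so $\ell(K_s)^2\le s\,\ell(K)^2\le Csnd(1+\ln d)$. Moreover $\ln m\le\ln N\le nd\le m$, and hence $\Lambda\le2\ln m$. Apply Theorem~\ref{main} with $\zeta=1/m$.
\end{proof}

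In particular one may use shifts and modulations in each tensor factor, with $G=\Z_n^{2d}$. Table~\ref{tab} compares the result with the bounds in \cite[Section~4.2]{JL2}.

\begin{table}[h]
\caption{Measurements sufficient for the RIP on $K_s$, up to powers of $\ln(snd)$.}\label{tab}
\begin{tabular}{l|c|c}
Measurement operator & $m$ & Source\\\hline\hline
Gaussian matrix & $snd$ & \cite{Gor}\\
Translates of a Gaussian instrument & $sn^2d^2$ & \cite{JL1}\\
Translates of a Gaussian instrument, random signs & $snd^3$ & \cite{JL2}\\
Translates of a flat instrument, random signs & $snd^2$ & \cite{JL2}\\\hline
Translates of a Gaussian instrument & $snd$ & Corollary~\ref{tensor}
\end{tabular}
\end{table}

\section{Groups that attain the logarithmic factor}\label{sec:lower}

In both examples below, $k$ of the sampled elements fix or partly fix many common vectors. Their measurements are then strongly correlated, and $\|Ax\|_2^2$ gains a factor of order $k$. The next lemma lets us adjust the width afterwards.

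\begin{lemma}\label{shrink}
Let $n\ge m$. Suppose that a fixed symmetric set $\T'\subset B_2^N$ satisfies
\begin{equation}\label{witness}
\ell(\T')\le3\sqrt n,\qquad\P\Big(\sup_{x\in\T'}\|Ax\|_2^2\ge\frac{kn}{4m}\Big)\ge\frac12 .
\end{equation}
Then for every $0<w\le\sqrt m$ there is a set $\T$ of unit vectors in $\R^N$ with $\ell(\T)\le w$ such that $\sup_{x\in\T}\|Ax\|_2^2\ge kw^2/(196m)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix a unit vector $x_0\in\R^N$ and put $t=w/(6\sqrt n)\le1/6$. Let $\T$ consist of the normalizations of $x_0+tx$ for $x\in\T'$. Normalization is $\frac65$-Lipschitz on vectors of norm at least $\frac56$. So the Sudakov--Fernique inequality gives $\ell(\T)\le\frac65t\,\ell(\T')\le w$. The second claim follows from $\max_\pm\|A(x_0\pm tx)\|_2\ge t\|Ax\|_2$ and $\|x_0\pm tx\|_2\le\frac76$.
\end{proof}

\subsection{Pauli matrices}

Let $N=2^\nu$ and $G=\mathbb F_2^\nu\times\mathbb F_2^\nu$. Define $\si(a,b)e_t=(-1)^{b\cdot t}e_{t+a}$ for $t\in\mathbb F_2^\nu$. This projective representation is isotropic. Put $Q(a,b)=a\cdot b$ and $[g,g']=Q(g+g')+Q(g)+Q(g')$, which is a nondegenerate bilinear form. Then
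\[
\si(g)^2=(-1)^{Q(g)}\Id,\qquad\si(g)\si(g')=(-1)^{[g,g']}\si(g')\si(g),\qquad\tr\si(g)=0\ \ (g\ne0).
\]
Subspaces over $\mathbb F_2$ were used for RIP lower bounds on Walsh matrices in \cite{BLLMR}. Here we use subspaces on which $Q$ vanishes.

\begin{prop}\label{pauli}
Suppose that $k=\lfloor\log_2\min\{m,N/m\}\rfloor-3\ge1$. Then there is a symmetric set $\T'\subset B_2^N$ satisfying \eqref{witness} with $n=N2^{-k}\ge m$.
\end{prop}

\begin{proof}
Inspect $g_1,g_2,\dots$ in order. Let $G_0$ be the span of the elements accepted so far. Accept $g_j$ if $Q(g_j)=0$ and $g_j\in G_0^\perp\setminus G_0$, where orthogonality refers to $[\cdot,\cdot]$. Then $Q$ always vanishes on $G_0$. If $\dim G_0=i<k$, then
\[
\sum_{g\in G_0^\perp}(-1)^{Q(g)}=2^{-i}\sum_{g'\in G_0}\sum_{g\in G}(-1)^{Q(g+g')}=N .
\]
So there are $\frac12(N^22^{-i}+N)-2^i\ge N^22^{-i-1}$ acceptable elements. The expected time to accept $k$ elements is less than $2^{k+1}\le m/4$. Thus, with probability at least $3/4$, we accept $k$ among the first $m$.

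The accepted elements give commuting symmetric involutions. The projection onto their common fixed space $F$ is the product of the corresponding $(\Id+U_j)/2$. By linear independence its trace is $n=N2^{-k}\ge8\max\{m,\sqrt N\}$.

Let $\T'$ be the union of $B_F$ over all spaces $F$ that can arise in this way. There are at most $N^{2k}\le e^n$ of them, so Gaussian concentration gives $\ell(\T')\le\sqrt n+\sqrt{2n}$. For the space $F$ produced by the sample and $x=P_F\xi/\|P_F\xi\|_2$, we have $m\|Ax\|_2^2\ge k\|P_F\xi\|_2^2$. By Chebyshev's inequality this is at least $kn/4$ with conditional probability at least $2/3$.
\end{proof}

\subsection{Signed shifts}

Next let $G=\{-1,1\}^N\rtimes\Z_N$ act by $\si(\eps,s)=D_\eps\Sh^s$, where $D_\eps$ is a diagonal sign matrix and $\Sh$ is the cyclic shift. This is the isotropic representation of the enlarged group in \cite[Section~4.2]{JL2}. Lovett, Moore and Russell \cite{LMR} first showed, for other groups, that order $\ln\ln N$ random elements can have a common fixed vector in an irreducible representation. We need many partly fixed vectors with disjoint supports.

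\begin{prop}\label{shifts}
Let $N$ be large, $m\le\ln N$ and $k=\min\{m,\lfloor\frac12\ln\ln N\rfloor\}$. Then there is a symmetric set $\T'\subset B_2^N$ satisfying \eqref{witness} with $n=k\ln N\ge m$.
\end{prop}

\begin{proof}
For $s\in\Z_N^k$ let $x_s$ be the normalization of $\prod_{j\le k}(\Id+\Sh^{s_j})e_0$. For each $j$ we can write $x_s=u+\Sh^{s_j}u$, where $u$ has nonnegative entries. Hence
\[
\langle x_s,\Sh^{s_j}x_s\rangle\ge\|u\|_2^2+\langle u,\Sh^{s_j}u\rangle=\tfrac12 .
\]
Let $\T'$ consist of all vectors $\pm k^{-1/2}\sum_{i\le k}\Sh^{t_i}x_s$, with $s,t\in\Z_N^k$, that lie in $B_2^N$. There are at most $2N^{2k}$ of them, so $\ell(\T')\le3\sqrt n$.

Condition on the shifts $s_1,\dots,s_k$ of $g_1,\dots,g_k$. The vector $y=\sum_{j\le k}\Sh^{s_j}x_s$ has norm at least $k/2$. The vectors $x_s$ and $\Sh^{s_j}x_s$ are supported in
\[
\Omega=\Big\{\sum_{j\le k}l_js_j\ \Big|\ l_j\in\{0,1,2\}\Big\}.
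\]
Since $|\Omega-\Omega|\le5^k$, there are at least $N/5^k$ pairwise disjoint translates $t+\Omega$. Call such a $t$ \emph{successful} if the sign patterns of $g_1,\dots,g_k$ all equal $1$ on $t+\Omega$ and $\langle\xi,\Sh^ty\rangle\ge\frac k2\sqrt{\ln N}$. These events are independent. As $k3^k=o(\ln N)$, each has probability at least
\[
2^{-k3^k}\,\P(\xi_1\ge\sqrt{\ln N})=N^{-1/2-o(1)}.
\]
The expected number of successes is thus at least $N^{1/2-o(1)}$. For large $N$, with probability at least $1/2$, there are $k$ successes $t_1,\dots,t_k$. The corresponding vector $x=k^{-1/2}\sum_i\Sh^{t_i}x_s$ has norm one, and
\[
\sum_{j\le k}\langle\xi,U_jx\rangle=k^{-1/2}\sum_{i\le k}\langle\xi,\Sh^{t_i}y\rangle\ge\frac k2\sqrt n .
\]
By the Cauchy--Schwarz inequality, $m\|Ax\|_2^2\ge kn/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
If $m\le\ln N$, then $\Lambda\le2\ln\ln N$, and we use Proposition~\ref{shifts}. If $\ln N<m\le N/\ln N$, then $\Lambda\le2\ln\min\{m,N/m\}$, and we use Proposition~\ref{pauli}. In both cases $k\ge c\min\{m,\Lambda\}$ for large $N$. Lemma~\ref{shrink} gives the assertion.
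\end{proof}

\begin{rem}\label{bothterms}
The same examples show that Theorem~\ref{opnorm} is optimal. For Pauli matrices and any $m\le N$, the acceptance procedure finds $\lfloor\log_2m\rfloor-3$ elements with a common fixed vector, with probability at least $3/4$. Then $\sup_{a\in B_2^m}\|M_a\|^2\ge\log_2m-4$. For signed shifts, one success gives $\|\sum_{j\le k}U_j\|\ge k/2$. The same supremum is then at least $c\min\{m,\ln\ln N\}$.
\end{rem}

\subsection{The commutation index of a random graph}

Let $\Gamma$ be a graph on $m$ vertices. Let $P_1,\dots,P_m$ be self-adjoint unitary matrices that anticommute along the edges of $\Gamma$ and commute otherwise. The commutation index, or beta number, is
\[
\beta(\Gamma)=\sup_{\|x\|_2=1}\sum_j\langle x,P_jx\rangle^2 .
\]
It does not depend on the choice of the $P_j$ \cite[Theorem~12]{XSW}, and it lies between the independence number and the Lov\'asz number \cite[Proposition~3]{XSW}. For a uniformly random graph these have orders $\ln m$ and $\sqrt m$. The lower one is correct.

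\begin{cor}\label{graph}
A uniformly random graph $\Gamma$ on $m$ vertices satisfies $c\ln m\le\beta(\Gamma)\le C\ln m$ with probability tending to one.
\end{cor}

\begin{proof}
The independence number gives the lower bound. For the upper bound take the Pauli representation with $N=2^m$, and put $P_j=\ii^{Q(g_j)}U_j$ with $Q(g_j)\in\{0,1\}$. If $g_1,\dots,g_{j-1}$ are linearly independent, then $([g_j,g_l])_{l<j}$ is conditionally uniform on $\mathbb F_2^{j-1}$. Linear dependence has probability at most $2^{-m}$. So the anticommutation graph of the $P_j$ is within $2^{-m}$ of $\Gamma$ in total variation. Splitting into real and imaginary parts and applying Theorem~\ref{opnorm} with $\zeta=1/m$, we obtain
\[
\sup_{\|x\|_2=1}\sum_j|\langle x,U_jx\rangle|^2\le2\sup_{a\in B_2^m}\|M_a\|^2\le C\ln m,
\]
because $\ln\ln N\le\ln m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, \emph{Online learning of quantum states}, Advances in Neural Information Processing Systems 31, 2018.

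\bibitem{Aub} G. Aubrun, \emph{On almost randomizing channels with a short Kraus decomposition}, Comm. Math. Phys. 288 (2009), 1103--1116.

\bibitem{ABKU} Y. Azar, A. Broder, A. Karlin and E. Upfal, \emph{Balanced allocations}, SIAM J. Comput. 29 (1999), 180--200.

\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, \emph{An improved lower bound for sparse reconstruction from subsampled Walsh matrices}, Discrete Analysis (2023).

\bibitem{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. 34 (2024).

\bibitem{GF} T. Gilles and H. F\"uhr, \emph{Sparse recovery from group orbits}, arXiv:2507.19274.

\bibitem{Gor} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

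\bibitem{JL1} M. Junge and K. Lee, \emph{Generalized notions of sparsity and restricted isometry property. Part I: A unified framework}, arXiv:1706.09410.

\bibitem{JL2} M. Junge and K. Lee, \emph{Generalized notions of sparsity and restricted isometry property. Part II: Applications}, arXiv:1706.09411.

\bibitem{KW} D. Kleitman and K. Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. 41 (1982), 167--172.

\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, \emph{Suprema of chaos processes and the restricted isometry property}, Comm. Pure Appl. Math. 67 (2014), 1877--1904.

\bibitem{LM} B. Laurent and P. Massart, \emph{Adaptive estimation of a quadratic functional by model selection}, Ann. Statist. 28 (2000), 1302--1338.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, \emph{A simple tool for bounding the deviation of random matrices on geometric sets}, arXiv:1603.00897.

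\bibitem{LMR} S. Lovett, C. Moore and A. Russell, \emph{Group representations that resist random sampling}, arXiv:1405.3636.

\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi, \emph{Isometric sketching of any set via the restricted isometry property}, arXiv:1506.03521.

\bibitem{WK} M. Warmuth and D. Kuzmin, \emph{Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension}, J. Mach. Learn. Res. 9 (2008), 2287--2320.

\bibitem{XSW} Z.-P. Xu, R. Schwonnek and A. Winter, \emph{Bounding the joint numerical range of Pauli strings by graph parameters}, arXiv:2308.00753.

\end{thebibliography}

\end{document}
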